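# Gradient Descent Optimizes Linear Implicit Networks with Arbitrary Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for implicit networks require a small step size, and larger steps are thought to destroy well-posedness. We examine this for a linear implicit layer on fixed nonlinear features, the form that a ReLU implicit network takes at a nonnegative initialization. Gradient descent (GD) on this model is exactly a full-matrix adaptive method, whose preconditioner is updated by orthogonal projections. We deduce that it has *no maximal step size*. For the squared loss and identity initialization, with any data and any width, GD converges to a global minimum at a linear rate for every step size outside a countable set. Halving a step that lands exactly on a singular matrix removes the exceptions. Convergence then holds for every smooth convex loss with bounded sublevel sets, from every well-posed initialization. The statement fails for the unrolled network of every finite depth. For least squares with nondegenerate gradient noise, stochastic gradient descent (SGD) with any constant step size converges almost surely to the exact minimizer. Under homoscedastic noise, its preconditioner forgets the step size and becomes that of full-matrix AdaGrad.

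## 1 Introduction

An implicit network defines its features as the solution of an equilibrium equation [3, 11]. Optimization theory has mostly treated this equation as a hazard, since training may leave it with no solution or with several. The usual remedy keeps the weights near a contractive initialization and takes small steps [12, 13, 17, 19]. Such results show that an implicit network can be trained about as well as an explicit one. They leave open whether the equilibrium gives GD anything that a finite network lacks.

Gao and Gao [12] prove global convergence for ReLU implicit networks of linear width. Two of their observations motivate this paper. First, at their initializations the implicit layer is exactly linear [12, Lemma 5.1]. Second, in their experiments a larger step size makes the loss non-monotone and the implicit weights grow quickly. They interpret this as evidence that their step size bound is tight [12, Section 7.3]. Even for linear implicit layers, the best available guarantee requires a sufficiently small step [8].

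**Main contribution.** We show that, for a linear implicit layer, the growth of the weights is a step size control that always succeeds.

1. GD converges for every step size and every well-posed initialization (Theorem 4.1). For the squared loss, this applies at every width from the identity initialization of [12] (Corollary 5.1).
2. SGD converges exactly for every constant step size. Under homoscedastic noise it is asymptotically full-matrix AdaGrad (Theorem 4.2).
3. No finite unrolling of the layer converges for every step size (Proposition 4.3).

The main obstacle is that the loss and its curvature blow up on the singular set of the layer, and large steps can land arbitrarily close to that set. We handle this with a potential that controls steps of any length.

The features are fixed and the output is scalar throughout. With ReLU inside the layer, convergence from every initialization is false, and we prove it only for a special class of features (Section 5.2).

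## 2 Preliminaries of Linear Implicit Networks

**Notation**: $\|\cdot\|$ is the Euclidean or operator norm, and $\dagger$ denotes the pseudoinverse. A subscript $k$ indexes iterations, and a subscript $+$ marks the next iterate. The constants $c,C>0$ may change from line to line.

Let $\Phi\in\mathbb R^{N\times m}$ be a fixed feature matrix, for example $\Phi=\sigma(XW)$ with $\sigma$ the ReLU. For a fixed scalar $\gamma>0$, the network is
$$Z=\gamma ZA+\Phi,\qquad \hat y=Zb, \tag{1}$$
with trainable $A\in\mathbb R^{m\times m}$ and $b\in\mathbb R^m$. If $A$ and $\Phi$ are entrywise nonnegative and $\gamma\|A\|<1$, then $Z$ is also the equilibrium of $Z=\sigma(\gamma ZA+\Phi)$ [12]. Put
$$M:=\gamma^{-1}I-A,\qquad w:=M^{-1}b,\qquad\text{so that}\quad \hat y=\gamma^{-1}\Phi w. \tag{2}$$
The network is *well-posed* if (1) has a unique solution, that is, if $M$ is invertible. We assume that (1) is solved exactly, and we do not require fixed-point iteration to converge.

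The training loss has the form $L(A,b)=F(w)$. Since $dw=M^{-1}(db-dM\,w)$, a GD step on $(A,b)$ with step size $\eta$ is
$$M_+=M+aw^T,\qquad b_+=b-a,\qquad a:=\eta M^{-T}u, \tag{3}$$
where $u=\nabla F(w)$. For SGD, $u$ is the gradient of the sampled loss.

To make the iteration always defined, we **halve a step that would make $M_+$ exactly singular**, replacing $u$ by $u/2$ for that step. The halved step is well-posed, because $\det M_+$ is affine in the step length. For the squared loss this rule is invoked for only countably many $\eta$ (Corollary 5.1).

**Assumption 2.1.** The gradient $\nabla F$ is Lipschitz, and there are $c_0,R>0$ such that
$$w^T\nabla F(w)\ge c_0\big(1+\|\nabla F(w)\|\big)\qquad\text{whenever }\|w\|\ge R.$$

Integrating along rays shows that such an $F$ has compact sublevel sets. Conversely, a convex $F$ with Lipschitz gradient and bounded sublevel sets satisfies the assumption (Section 5.1).

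## 3 Well-Posedness under Large Steps

We use homogeneous coordinates. Let $e$ be the last basis vector of $\mathbb R^{m+1}$, and define
$$\Theta:=[M,\,-b],\qquad \rho:=\sqrt{1+\|w\|^2},\qquad \xi:=(w,1)/\rho,\qquad \Pi:=I-\xi\xi^T.$$
The unit vector $\xi$ spans the kernel of $\Theta$. The loss equals $f(\xi)$, where $f(\zeta):=F(\zeta_{1:m}/\zeta_{m+1})$. For the vector $u$ used in (3), set
$$g:=\rho\,(u,\,-w^Tu),\qquad S:=\Theta^T\Theta,\qquad H:=\eta S^\dagger,$$
$$s:=Hg,\qquad q:=g^THg,\qquad \tau:=\operatorname{tr}H.$$
Both $g$ and $s$ are orthogonal to $\xi$. When $u=\nabla F(w)$, we have $g=\nabla f(\xi)$.

**Lemma 3.1.** *The matrix $M_+$ in (3) is invertible if and only if $e^T(\xi-s)\ne0$. In that case*
$$\xi_+=\pm\frac{\xi-Hg}{\|\xi-Hg\|},\qquad H_+=\Pi_+H\Pi_+. \tag{4}$$
*Moreover,*
$$S_+=S+\eta(g\xi^T+\xi g^T)+\eta q\,\xi\xi^T,\qquad \delta:=\tau-\tau_+=\frac{s^THs}{1+\|s\|^2}, \tag{5}$$
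$$q=\eta\rho^2\|M^{-T}u\|^2,\qquad \|M^{-1}\|^2\le\rho^2\tau/\eta. \tag{6}$$

The proof is in Appendix A.1. By (4), plain GD is preconditioned GD on a sphere, and the step size enters only through $H_0$. Each step shrinks the preconditioner in the direction of motion, so oscillations damp themselves. By (5), $\tau_k$ decreases to a limit $\tau_\infty$, and $\sum_k\delta_k<\infty$ along every trajectory.

This does not yet give convergence, because $f$ is singular on the equator $e^T\xi=0$. The iterates might approach the equator faster than $H$ shrinks. To exclude this, fix $\mu>0$ and define
$$V:=\min_{\zeta\in\mathbb R^{m+1}}\Big\{\|\zeta-e\|^2+\frac\mu\eta\,\zeta^TS\zeta\Big\}.$$
Taking $\zeta=0$ or $\zeta=e$ gives $0\le V\le\min\{1,\mu\|b\|^2/\eta\}$.

**Lemma 3.2.** *Let $\alpha:=w^Tu$.*

(i) *Every step satisfies $V_+\le V+\mu\,(2\|g\|/\rho+q/\rho^2)$.*

(ii) *For all $c_0,C_0>0$ there are $v_0,B>0$, depending only on $c_0$ and $C_0$, with the following property. If $V\le v_0$ and $0<c_0\|u\|\le\alpha\le C_0\rho^2$, then*
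$$V_++B\tau_+\le V+B\tau-\min\{\mu\alpha/2,\ 2\sqrt\mu\}.$$

The proof is in Appendix A.2. Part (ii) places no restriction on the length of the step or on the condition number of $H$. A short step decreases $V$. A long step may increase $V$, but it decreases $B\tau$ by more.

## 4 Main results

### 4.1 Deterministic analysis: convergence of gradient descent

**Theorem 4.1.** *Suppose Assumption 2.1 holds. For every $\gamma>0$, every $\eta>0$ and every well-posed initialization, GD satisfies the following.*

(i) *The sequences $A_k$, $b_k$ and $M_k^{-1}$ are bounded, and only finitely many steps are halved.*

(ii) *$\sum_k\|\nabla F(w_k)\|^2<\infty$. If $F$ is convex, then $F(w_k)\to\min F$.*

(iii) *Suppose $F$ is convex and is $C^4$ near a minimizer with positive definite Hessian. Then $(A_k,b_k)$ converges to a well-posed global minimizer, and $F(w_k)-\min F\le C\lambda^k$ for some $C<\infty$ and $\lambda<1$.*

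The proof is in Appendix A.3.

Large steps require leaving the contractive regime. For the squared loss, the Hessian with respect to $b$ is $Z^TZ$, so a linearly stable minimizer has $\eta\|Z\|^2\le2$. Since $\Phi=Z(I-\gamma A)$, such a minimizer satisfies
$$\|I-\gamma A\|\ge\sqrt{\eta/2}\,\|\Phi\|.$$
For $\eta\ge8/\|\Phi\|^2$, therefore, no stable minimizer has $\gamma\|A\|<1$.

The constants in (iii) depend on the trajectory, and we do not claim that larger steps are faster. For example, if $F(w)=(w-1)^2/2$, $M_0=1$ and $b_0=0$, then $\tau_2\sim\eta^{-5}$ as $\eta\to\infty$, and the subsequent convergence is slow.

### 4.2 Stochastic analysis: convergence of SGD

At each step, SGD draws an independent copy of a bounded pair $(\phi,y)$. We absorb the factor $\gamma^{-1}$ of (2) into $\phi$ and write
$$r(w):=\phi^Tw-y,\qquad F(w):=\tfrac12\mathbb E\,r(w)^2,\qquad K:=\mathbb E\,\phi\phi^T,\qquad \Gamma(w):=\mathbb E\,r(w)^2\phi\phi^T.$$
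The update is (3) with $u=r(w)\phi$. Let $w_*$ minimize $F$, and let $\Sigma_*:=\mathbb E\,gg^T$ be the covariance of the spherical gradient at $w_*$.

**Theorem 4.2.** *Suppose $\Gamma(w)\succ0$ for every $w$. For every $\gamma>0$, every constant $\eta>0$ and every well-posed initialization, the following hold almost surely.*

(i) *$w_k\to w_*$. With $\bar w_k:=k^{-1}\sum_{j<k}w_j$, for every $\epsilon>0$,*
$$F(w_k)-F(w_*)=O(k^{-1/2+\epsilon}),\qquad F(\bar w_k)-F(w_*)=O(k^{-1+\epsilon}).$$

(ii) *All singular values of $I-\gamma A_k$ are of exact order $k^{1/4}$.*

(iii) *If $\Gamma(w_*)=\varsigma^2K$ for a scalar $\varsigma$, then*
$$\sqrt{2k}\,H_k\longrightarrow(\Sigma_*^\dagger)^{1/2}.$$

The proof is in Appendix A.4. The limit in (iii) depends on neither $\eta$ nor the initialization. On the tangent space at the minimizer, $H_k$ is asymptotic to $(2\sum_{j<k}g_jg_j^T)^{-1/2}$. This is the full-matrix AdaGrad preconditioner [10], although SGD stores no gradient statistics and takes no matrix square roots.

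Part (ii) has a cost. For any fixed $\gamma$ and any constant step size, the spectral radius of $\gamma A_k$ tends to infinity. Fixed-point iteration eventually fails, even though (1) remains uniquely solvable with a bounded condition number. This gives one mechanism for the deterioration of forward iterations during training [4].

### 4.3 Finite depth: divergence of the unrolled network

The weight-tied network of depth $\ell$ has output $\hat y=\Phi\sum_{j<\ell}(\gamma A)^jb$.

**Proposition 4.3.** *Let $N=m=1$, $\Phi=y=1$, $\gamma\in(0,1)$, $A_0=1$ and $b_0=0$. For every finite $\ell\ge1$ and all sufficiently large $\eta$, GD on the depth-$\ell$ network drives the squared loss to infinity.*

The proof is in Appendix A.5. On the same instance, the implicit network converges for every $\eta>0$ without halving any step (Proposition 5.2).

## 5 Satisfiability of the assumptions

### 5.1 Convex losses: every width suffices

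Let $F$ be convex, with Lipschitz gradient and bounded sublevel sets. For large $\|w\|$ and every $\|v\|\le1$,
$$\nabla F(w)^T(w-v)\ge F(w)-F(v)\ge1.$$
Maximizing $\nabla F(w)^Tv$ gives Assumption 2.1 with $c_0=1$. The assumption also holds for a nonconvex function with bounded Lipschitz gradient, once a ridge penalty on $w$ is added.

When $m>N$, the squared loss has unbounded sublevel sets. The identity initialization used in [12] removes this difficulty.

**Corollary 5.1.** *Let $L=\frac12\|\hat y-y\|^2$, with arbitrary $\Phi$ and $y$. Assume one of the following:*

- *$A_0=a_0I$ with $\gamma a_0\ne1$, and $b_0=0$;*
- *$\Phi$ has rank $m$, and the initialization is well-posed.*

*Then, for every $\eta>0$, GD converges to a well-posed global minimizer at a linear rate. For all but countably many $\eta$, no step is halved.*

The proof is in Appendix A.6. If $\Phi$ has rank $N$, the limiting loss is zero.

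The hypothesis of Theorem 4.2 holds for a training set of $N\ge2m$ pairs in general position. Indeed, any $w$ fits at most $m$ pairs exactly, and the remaining features span $\mathbb R^m$. The hypothesis and the condition in (iii) both hold if $K\succ0$ and $y-\phi^Tw_*$ is independent of $\phi$, with mean zero and positive variance.

### 5.2 ReLU inside the implicit layer

Theorem 4.1 does not extend to $Z=\sigma(\gamma ZA+\Phi)$ for all initializations. Take $N=m=1$, $\Phi=y=1$ and $0<\hat y_0<1$. A large step gives $\gamma A_1>1$, and the ReLU equation then has no solution. There is, however, a positive result when different samples excite different neurons. We use the convention $\sigma'(0)=0$.

**Proposition 5.2.** *Suppose each row $\phi_i$ of $\Phi$ has a positive entry and each column has at most one. Let $A_0=I$ and $b_0=0$, and let $\gamma\in(0,1)$ satisfy $\gamma|y_i|\le\|\sigma(\phi_i)\|$ for all $i$. For every $\eta>0$, GD on $(A,b)$ keeps the ReLU network well-posed and drives the squared loss to zero at a linear rate. No step is halved.*

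The proof is in Appendix A.7. Any $N$ distinct unit inputs admit such features at width $N$. One choice is $\Phi_{ij}=\sigma(x_i^Tx_j-t)$ with $\max_{i\ne j}x_i^Tx_j<t<1$.

## 6 Related works

Global convergence for over-parameterized nonlinear implicit networks is proved in [12, 13, 17, 19], with small steps and a contractive layer. Kawaguchi [14] analyzes gradient flow for linear implicit layers with a softmax on the weights, and relates it to a trust-region method.

The closest work is by Dandapanthula and Ramdas [8]. For linear equilibrium models with vector outputs, they show that gradient flow conserves the analogue of $\Theta\Theta^T$. They deduce linear convergence of GD from every invertible initialization, for sufficiently small steps. Lemma 3.1 is an exact discrete counterpart of their conservation law. The discretization error that their proof keeps small is what adapts the step size in ours.

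Depth as a preconditioner was studied in [1]. Automatic step size control through scale invariance is known for batch normalization [2], and resembles AdaGrad with a scalar step size [20]. Cai, Li and Shen [5] allow any step size for the normalized weights in least squares, but restrict the step size of the output scale. Logistic regression on separable data also tolerates arbitrary steps [21], because its curvature vanishes along the trajectory. Here one unrestricted step size is shared by all trained parameters, and the loss has a finite minimizer and unbounded curvature.

The catapult mechanism [15] and the edge of stability [6, 7] describe stabilization beyond the classical threshold. The energy in our proof of the linear rate is related to the potential in [7]. Using a Moreau envelope as a potential for SGD follows [9], and iterate averaging follows [18]. The limiting flow behind Theorem 4.2(iii) is analogous to the label-noise drift in [16].

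## 7 Conclusion

A linear implicit layer turns G D into a method that needs no step size tuning to converge. Under homoscedastic noise, it turns constant-step SGD asymptotically into full-matrix AdaGrad. Both effects require solving the equilibrium equation outside the contractive regime. Trainable features, vector outputs and general ReLU activation patterns remain open.

## A Appendix

### A.1 Proof of Lemma 3.1

By (3), $\Theta_+=\Theta+\rho a\xi^T$. Since $\Theta=M[I,-w]$, we have $\Theta^T(\rho a)=\eta g$. Since $g\perp\xi$, we also have $\Theta^T\Theta s=\eta g$. The map $\Theta^T$ is injective, so $\rho a=\Theta s$. Hence
$$\Theta_+=\Theta(I+s\xi^T),\qquad \eta q=s^TSs=\rho^2\|a\|^2.$$
These identities give the formulas for $S_+$ and $q$.

The inverse of $I+s\xi^T$ is $I-s\xi^T$. Thus $\Theta_+$ has rank $m$, and its kernel is spanned by $\xi-s$. Its first $m$ columns are dependent exactly when $e^T(\xi-s)=0$.

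Because $\xi^T\Theta^\dagger=0$, we have $\Theta_+\Theta^\dagger=I$. Multiplying by $\Theta_+^\dagger$ gives $\Theta_+^\dagger=\Pi_+\Theta^\dagger$. Since $H=\eta\Theta^\dagger(\Theta^\dagger)^T$, this proves (4). Taking traces gives $\tau-\tau_+=\xi_+^TH\xi_+$, which is the formula for $\delta$. Finally, $M^{-1}=[I,-w]\Theta^\dagger$ and $\|[I,-w]\|=\rho$, which completes (6). ∎

By Cauchy–Schwarz, the sequence $g^TH^jg$, $j=0,1,2,3$, is log-convex. For $g\ne0$ this yields a chain of inequalities used below:
$$\frac q{\|g\|^2}\le\frac{\|s\|}{\|g\|}\le\frac{\|s\|^2}q\le\frac{s^THs}{\|s\|^2}. \tag{7}$$

### A.2 Proof of Lemma 3.2

The minimizer defining $V$ is $\zeta=(I+\mu S/\eta)^{-1}e$. It satisfies
$$\|\zeta\|\le1,\qquad \|\zeta-e\|^2\le V,\qquad \xi^T\zeta=\xi^Te=1/\rho.$$
Put $G:=-g^T\zeta$. Use $\zeta+(t-1/\rho)\xi$ as a candidate in the definition of $V_+$. By (5), for every real $t$,
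$$V_+\le V+(t-1/\rho)^2-2\mu tG+\mu t^2q. \tag{8}$$
The choice $t=1/\rho$ proves (i).

For (ii), set $\kappa:=1+1/c_0$ and $v_0:=1/(4\kappa^2)$. We have $-g^Te=\rho\alpha$ and $\|g\|\le\kappa\rho\alpha$. Therefore $|G-\rho\alpha|\le\|g\|\sqrt{v_0}\le\rho\alpha/2$, and
$$\rho\alpha/2\le G\le3\rho\alpha/2,\qquad \|g\|\le2\kappa G.$$

If $q\le\rho G$, take $t=1/\rho$ in (8). This gives $V_+\le V-\mu G/\rho\le V-\mu\alpha/2$, and the claim follows because $\tau_+\le\tau$.

If $q>\rho G$, take $t=G/q\in(0,1/\rho)$. This gives
$$V_+\le V+\rho^{-2}-\mu G^2/q.$$
By (7), $\|s\|\ge q/\|g\|\ge1/(2\kappa)$, and so
$$\delta\ge\frac{\|s\|^2}{1+\|s\|^2}\cdot\frac q{\|g\|^2}\ge\frac1{4\kappa^2(1+4\kappa^2)}\cdot\frac q{G^2}.$$
Also $q/G^2>\rho/G\ge2/(3C_0\rho^2)$. With $B:=4\kappa^2(1+4\kappa^2)(1+3C_0/2)$, we obtain $B\delta\ge\rho^{-2}+q/G^2$. Consequently,
$$V_+-V-B\delta\le-\frac q{G^2}-\mu\frac{G^2}q\le-2\sqrt\mu. \qquad ∎$$

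### A.3 Proof of Theorem 4.1

**Step 1: the iterates satisfy $\|w_k\|<R$ infinitely often.** Suppose that $\|w_k\|\ge R$ for all $k\ge k_0$. At each such step, halved or not, Assumption 2.1 gives
$$c_0\|u\|\le\alpha\le C_0\rho^2,\qquad \alpha\ge c_0/2,$$
for a fixed $C_0$. Take $v_0$ and $B$ from Lemma 3.2. Increase $k_0$ until $B(\tau_{k_0}-\tau_\infty)\le v_0/2$. Then choose $\mu>0$ so small that $V_{k_0}\le v_0/2$.

By induction, Lemma 3.2(ii) gives $V_k\le V_{k_0}+B(\tau_{k_0}-\tau_k)\le v_0$ for all $k\ge k_0$. Hence the nonnegative quantity $V_k+B\tau_k$ drops by a fixed positive amount at every step, a contradiction.

**Step 2: the iterates are eventually trapped.** Let $R_0:=\max_{\|w\|\le R}F(w)$, and consider the compact set $\mathcal C:=\{F\le R_0+1\}$. There are constants $G_1$, $L_1$ and $s_0\in(0,1]$ with the following properties for $w\in\mathcal C$. First, $\|\nabla f(\xi)\|\le G_1$. Second, every vector $s$ with $\|s\|\le s_0$ satisfies $e^T(\xi-s)>0$ and
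$$\big|f(\xi-s)-f(\xi)+\nabla f(\xi)^Ts\big|\le L_1\|s\|^2. \tag{9}$$

By (7), a step taken from $\mathcal C$ has $\delta\ge\|s\|^3/(G_1(1+\|s\|^2))$. Since $\delta_k\to0$, every sufficiently late step from $\mathcal C$ has $\|s\|\le s_0/2$. Such a step was not halved, because twice the step would still be well-posed. By (7) again, $\|s\|^4\le q\,s^THs\le2q\delta$. Thus (9) gives
$$F(w_+)\le F(w)-q+L_1\sqrt{2q\delta}\le F(w)-q/2+L_1^2\delta. \tag{10}$$

Use Step 1 to choose a late time $k_1$ with $F(w_{k_1})\le R_0$ and $L_1^2(\tau_{k_1}-\tau_\infty)\le1$. By (10) and induction, $w_k\in\mathcal C$ for all $k\ge k_1$, and $\sum_kq_k<\infty$.

By (5), $\operatorname{tr}S_+=\operatorname{tr}S+\eta q$, so $\Theta_k$ is bounded. By (6), $M_k^{-1}$ is bounded. This proves (i). Since $q\ge\eta\|u\|^2/\operatorname{tr}S$, the gradients are square-summable. For convex $F$ with minimizer $w_*$, we have $F(w)-F(w_*)\le\|\nabla F(w)\|\,\|w-w_*\|$. This proves (ii).

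**Step 3: centered coordinates.** Under the hypothesis of (iii), the minimizer $w_*$ is unique and $w_k\to w_*$. Let $O$ be an orthogonal matrix with $Oe=\xi_*$, the unit vector of $w_*$. The substitution $\Theta\mapsto\Theta O$ is an isometry, so it commutes with gradient steps.

Write $\Theta O=[M,-b]$ and $w=M^{-1}b$ anew. The original variable equals $\chi(w)$, where $\chi$ is a projective map that is a diffeomorphism near $0$ and has $\chi(0)=w_*$. For all late steps, (3) and Lemma 3.1 hold with the loss $F\circ\chi$. We call these the *centered coordinates*.

In these coordinates $M_k$ and $M_k^{-1}$ are eventually bounded. Put $\beta:=\|b\|$. Part (ii) and the nondegenerate Hessian give $\sum\beta_k^2<\infty$. Since $M_+-M=aw^T=O(\beta^2)$, the matrices $M_k$ converge to an invertible $M_\infty$. Thus the parameters converge.

**Step 4: the rate is linear.** The limit may lie exactly on the boundary of linear stability, so linearization is not enough. Define
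$$E:=(M-M_\infty)M_\infty^{-1},\qquad x:=\|M-M_\infty\|_F,\qquad d^2:=\beta^2+x^2,$$
$$T:=\eta M_\infty^{-T}\,\nabla^2(F\circ\chi)(0)\,M_\infty^{-1}\succ0.$$
Since $M=(I+E)M_\infty$, Taylor expansion gives a homogeneous quadratic map $\mathcal Q$ such that
$$a=Tb-(E^TT+TE)b+\mathcal Q(b)+O(\beta d^2).$$

Write $b=p+n$, where $p$ is the orthogonal projection of $b$ onto $\ker(T-2I)$. Let $J:=\operatorname{sign}(T-2I)$. Then
$$p_+=-p+O(\beta d),\qquad n_+=(I-T)n+O(\beta d).$$
Use (3), the expansion of $a$, and the identity $(M-M_\infty)w=E(I+E)^{-1}b$. Up to errors $O(\beta d\|n\|+\beta^2d^2)$,
$$\begin{aligned}
\|p_+\|^2-\|p\|^2&=-8p^TEp+2p^T\mathcal Q(p),\\
x_+^2-x^2&=4p^TEp,\\
p_+^T\mathcal Q(p_+)-p^T\mathcal Q(p)&=-2p^T\mathcal Q(p),\\
n_+^TJn_+-n^TJn&=n^TJT(T-2I)n.
\end{aligned}$$
The last expression is at least $c\|n\|^2$. Define the energy
$$\mathcal E:=\|p\|^2+p^T\mathcal Q(p)+2x^2+n^TJn.$$
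The four relations and Young's inequality give $\mathcal E_+\ge\mathcal E+c\|n\|^2-C\beta^2d^2$. For late steps, $d^2\le2\mathcal E+3\|n\|^2$. Hence, for some $c_1\in(0,1)$ and all late steps,
$$\mathcal E_+\ge(1-C\beta^2)\mathcal E+c_1\|n\|^2. \tag{11}$$

If $\mathcal E$ were positive at a late step, then (11) and $\sum\beta_k^2<\infty$ would keep it bounded away from zero. This contradicts $\mathcal E_k\to0$. Therefore $-\|n\|^2\le\mathcal E\le0$ eventually, and (11) yields
$$|\mathcal E_+|\le(1-c_1)|\mathcal E|,\qquad d^2\le3\|n\|^2\le3|\mathcal E|/c_1.$$
Thus $d_k$, and with it the excess loss, decays geometrically. ∎

### A.4 Proof of Theorem 4.2

Subtract a constant so that $\min F=0$. The hypothesis implies $K\succ0$. We write $\mathbb E_k$ for expectation conditional on the past, and $\Delta$ for a one-step increment.

**Step 1: recurrence.** For an unhalved step, $\alpha=r(r+y)$ and $\|u\|\le C|r|$. So there are constants $r_0,C_0$ such that every step with $|r|\ge r_0$, halved or not, satisfies
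$$\|u\|\le\alpha\le C_0\rho^2,\qquad \alpha\ge r^2/4.$$
When $V\le v_0$, Lemma 3.2(ii) then gives
$$\Delta(V+B\tau)\le-\min\{\mu r^2/8,\ 2\sqrt\mu\}.$$
If $|r|<r_0$, then $\|g\|\le C\rho$ and $q\le C\tau_0\rho^2$. Lemma 3.2(i) gives $\Delta(V+B\tau)\le C_1\mu$.

The features are bounded and $K\succ0$, so there is $p_0>0$ with $\mathbb P(|\phi^Tw|\ge c\|w\|)\ge p_0$ for all $w$. Choose $r_1\ge r_0$ with $p_0r_1^2/8\ge C_1+1$. Choose $R$ so that $\|w\|\ge R$ implies $\mathbb P(|r(w)|\ge r_1)\ge p_0$. For all sufficiently small $\mu$,
$$\mathbb E_k\Delta(V+B\tau)\le-\mu\qquad\text{whenever }\|w_k\|\ge R\text{ and }V_k\le v_0. \tag{12}$$

Fix $k_0$ and $\epsilon\in(0,v_0)$. Given the past at time $k_0$, choose such a $\mu$ with $V_{k_0}\le\epsilon$. Let $\nu$ be the first $k\ge k_0$ at which $\|w_k\|<R$ or $V_k>v_0$. By (12) and nonnegativity, $\nu<\infty$ almost surely. Optional stopping gives $\mathbb EV_\nu\le\epsilon+B\,\mathbb E(\tau_{k_0}-\tau_\infty)$. Hence
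$$\mathbb P\big(\|w_k\|\ge R\text{ for all }k\ge k_0\big)\le\frac{\epsilon+B\,\mathbb E(\tau_{k_0}-\tau_\infty)}{v_0}.$$
Let $\epsilon\to0$ and then $k_0\to\infty$. Almost surely, $\|w_k\|<R$ infinitely often.

**Step 2: $\tau_k\to0$.** On a compact set of values of $w$, the vector $g$ is bounded. On the same set, $\Gamma\succ0$ implies $\mathbb E_kgg^T\succeq c\Pi$. By (5),
$$\delta\le C\tau^3,\qquad \mathbb E_k\delta\ge c\operatorname{tr}H^3\ge c\tau^3. \tag{13}$$
The sum $\sum_k\mathbb E_k\delta_k$ has expectation at most $\tau_0$, so it is finite almost surely. Step 1 now forces $\tau_\infty=0$.

**Step 3: boundedness.** Fix $R_1$, and work where $F(w)\le R_1$ and $\tau$ is sufficiently small. Constants may depend on $R_1$. No step is halved in this region. By (6) and (9),
$$\mathbb E_k\Delta F\le-\eta\|M^{-T}\nabla F(w)\|^2+C\tau^2,\qquad |\Delta F|\le C\tau\big(\sqrt{F(w)}+\tau\big). \tag{14}$$
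The error $\tau^2$ is not summable, so we correct $F$ by an envelope. Put
$$\mu:=\tau^{3/2},\qquad \hat F:=\min_v\Big\{F(v)+\frac\mu\eta\|Mv-b\|^2\Big\},\qquad D:=F(w)-\hat F\in[0,F(w)].$$
Bounding $F(v)$ below by its tangent at $w$ gives $D\le\eta\|M^{-T}\nabla F(w)\|^2/(4\mu)$. Therefore
$$\mathbb E_k\Delta F\le-4\tau^{3/2}D+C\tau^2. \tag{15}$$

Let $v$ attain $\hat F$. It is bounded, since $F(v)\le R_1$. Evaluate the next envelope at $v$, and use (5) and $\mu_+\le\mu$. This gives $\Delta\hat F\le Y$, where
$$Y:=\mu\Big[2(1+w^Tv)\,u^T(v-w)+q\,(1+w^Tv)^2/\rho^2\Big],\qquad |Y|\le C\tau^{3/2}.$$

Set $d_0:=2\lambda_{\min}(K)$. Strong convexity gives $D\ge d_0\|w-v\|^2/4$. If $D\le d_0$, then
$$1+w^Tv\ge1-\|w-v\|^2/4\ge0.$$
Also $\nabla F(w)^T(v-w)\le F(v)-F(w)\le0$. Thus
$$\mathbb E_kY\le C\tau^{5/2}\qquad\text{when }D\le d_0. \tag{16}$$

Define $\psi$ on $\mathbb R$ by $\psi(0)=0$ and $\psi'(t)=\max\{0,1-t^2/d_0^2\}$. Put $\Psi:=F(w)-\psi(D)$ and $\bar D:=\min\{D,d_0\}$. Then
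$$\max\{0,F(w)-d_0\}\le\Psi\le F(w).$$
The function $\psi$ is nondecreasing, and $|\psi''(t)|\le C\min\{|t|,d_0\}$ almost everywhere. Since $D_+\ge D+\Delta F-Y$ and $|\Delta F-Y|\le C\tau$,
$$\Delta\Psi\le(1-\psi'(D))\,\Delta F+\psi'(D)\,Y+C(\bar D+\tau)\tau^2.$$
Here $1-\psi'(D)=\bar D^2/d_0^2$. By (15), (16) and maximization over $\bar D\ge0$,
$$\mathbb E_k\Delta\Psi\le-c\tau^{3/2}\bar D^3+C\tau^2\bar D+C\tau^{5/2}\le C\tau^{9/4}.$$
By (13) and concavity, $\mathbb E_k\Delta(\tau^{1/4})\le-c\tau^{9/4}$. So, for a suitable $C_2$, the process $\Psi+C_2\tau^{1/4}$ is a nonnegative supermartingale until $F$ exceeds $R_1$.

Let $R_0:=\max_{\|w\|\le R}F(w)$. By Steps 1 and 2, there is an almost surely finite stopping time at which $F\le R_0$, $\tau$ is sufficiently small, and $C_2\tau^{1/4}\le1$. By the maximal inequality, $F$ later exceeds $R_1$ with probability at most $(R_0+1)/(R_1-d_0)$. Letting $R_1\to\infty$ shows that $w_k$ is bounded almost surely.

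**Step 4: rates.** By convexity, $\Delta(\tau^{-2})\ge2\delta/\tau^3$. Apply (13) and the strong law for bounded martingale differences, stopped on leaving a compact set. This gives $\tau_k=O(k^{-1/2})$ almost surely. Then
$$\operatorname{tr}S_k=\operatorname{tr}S_0+\eta\sum_{j<k}q_j=O(k^{1/2}).$$
So all nonzero eigenvalues of $S_k$ are of exact order $k^{1/2}$. Since $\Theta\Theta^T=M(I+ww^T)M^T$, part (ii) follows.

Now let $\nu$ be the first $k$ with $F(w_k)>R_1$ or $\tau_k>R_1(k+1)^{-1/2}$. Then $\mathbb P(\nu=\infty)\to1$ as $R_1\to\infty$. Before time $\nu$, the preceding eigenvalue bounds hold with deterministic constants. Write $h:=k^{-1/2}$. For an integer $p\ge2$ and large $k<\nu$, (14) and Young's inequality give
$$\mathbb E_kF_+^p\le(1-ch)F^p+Ch^2(F+h^2)^{p-1}\le(1-ch/2)F^p+Ch^{p+1}.$$
By induction, $\mathbb E[F(w_k)^p;\,\nu>k]=O(k^{-p/2})$. Since $p$ is arbitrary, Markov's inequality and the Borel–Cantelli lemma give the first bound in (i).

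From here on we use the centered coordinates of Appendix A.3. We write $\tilde O(k^t)$ for a quantity that is almost surely $O(k^{t+\epsilon})$ for every $\epsilon>0$. Let $K_0\succ0$ and $\Sigma\succ0$ be the Hessian and the gradient covariance at $w=0$. Then $u$ is bounded, $w_k=\tilde O(k^{-1/4})$, and
$$\mathbb E_ku=K_0w+O(\|w\|^2),\qquad \mathbb E_kuu^T=\Sigma+O(\|w\|). \tag{17}$$
Put $P:=M^TM$ and $\bar H:=\eta P^{-1}$. From (3) and the Sherman–Morrison formula,
$$P_+=P+\eta(uw^T+wu^T)+\|a\|^2ww^T, \tag{18}$$
$$w_+=w-\frac{\rho^2\bar Hu}{1+w^T\bar Hu}=w-\bar Hu+\tilde O(k^{-1}), \tag{19}$$
$$P_+w_+=Pw-\eta u+\big(\eta\,u^Tw-\|a\|^2\big)w, \tag{20}$$
where $\|a\|^2=O(k^{-1/2})$. We bound the martingale sums below by Azuma's inequality and Borel–Cantelli. This is valid after inserting the indicators of $\{j<\nu,\ \|w_j\|\le j^{-1/4+\epsilon}\}$, which are known before sample $j$ is drawn.

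Summing (20) gives $\sum_{j<k}u_j=\tilde O(k^{1/2})$. By (17), $\sum_{j<k}w_j=\tilde O(k^{1/2})$. The original variable is $w_*+\chi'(0)w+O(\|w\|^2)$, so its average is $w_*+\tilde O(k^{-1/2})$. This completes (i).

**Step 5: the limiting preconditioner.** Under the change of coordinates, the Hessian and the gradient covariance transform by the same congruence. The hypothesis of (iii) therefore reads $\Sigma=\varsigma^2K_0$.

Consider a block of $n:=\lfloor k^{3/4}\rfloor$ steps starting at $k$, and let $X:=\sum_{j=k}^{k+n-1}w_jw_j^T=\tilde O(k^{1/4})$. By (17) and (18),
$$P_{k+n}-P_k=\eta(K_0X+XK_0)+\tilde O(k^{1/8}). \tag{21}$$
The same estimate for partial blocks gives $\bar H_j-\bar H_k=\tilde O(k^{-3/4})$ throughout the block.

By (19),
$$\Delta(ww^T)=-\bar Huw^T-wu^T\bar H+\bar Huu^T\bar H+\tilde O(k^{-5/4}).$$
Sum this over the block, apply (17), and replace $\bar H_j$ by $\bar H_k$. The martingale errors are $\tilde O(k^{-3/8})$. The telescoping sum and all other errors are $\tilde O(k^{-1/2})$. Hence
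$$\bar H_kK_0X+XK_0\bar H_k=n\,\bar H_k\Sigma\bar H_k+\tilde O(k^{-3/8}). \tag{22}$$

Let $Q_k:=P_k/(\eta\sqrt{2k})$. These matrices remain in a compact set of positive definite matrices. For $Q$ in that set, $Q^{-1}K_0$ has positive eigenvalues. So the map $X\mapsto Q^{-1}K_0X+XK_0Q^{-1}$ has a uniformly bounded inverse, and (22) gives
$$X=\tfrac12n\varsigma^2\bar H_k+\tilde O(k^{1/8}).$$
Substituting into (21),
$$Q_{k+n}=Q_k+\frac n{4k}\Big(\Sigma Q_k^{-1}+Q_k^{-1}\Sigma-2Q_k+o(1)\Big). \tag{23}$$

The convex function $\mathcal L(Q):=\operatorname{tr}(\Sigma Q^{-1})+\operatorname{tr}Q$ has gradient $U:=I-Q^{-1}\Sigma Q^{-1}$. This gradient vanishes only at $Q=\Sigma^{1/2}$. The drift in (23) equals $-(QU+UQ)$, so
$$\mathcal L(Q_{k+n})-\mathcal L(Q_k)=-\frac n{2k}\big(\operatorname{tr}(U_kQ_kU_k)+o(1)\big).$$
Over consecutive blocks, the numbers $n/k$ tend to zero and have infinite sum. Fix $\epsilon>0$. A late block that starts with $\mathcal L\ge\min\mathcal L+\epsilon$ decreases $\mathcal L$ by at least $c_\epsilon n/k$, and $Q$ changes by $o(1)$ within any block. Therefore $\limsup\mathcal L(Q_k)\le\min\mathcal L+\epsilon$, and $Q_k\to\Sigma^{1/2}$.

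Finally, $S=[I,-w]^TP[I,-w]$. So $S_k/(\eta\sqrt{2k})$ converges to $\operatorname{diag}(\Sigma^{1/2},0)$, which is $\Sigma_*^{1/2}$ in centered coordinates. These matrices and their limit all have rank $m$, so the pseudoinverses converge. This is (iii). ∎

### A.5 Proof of Proposition 4.3

For $\ell=1$, the residual is multiplied by $1-\eta$ at each step. For $\ell\ge2$, put $p(A):=\sum_{j<\ell}(\gamma A)^j$ and $r:=p(A)b-1$. Then
$$A_+=A-\eta r\,p'(A)b,\qquad b_+=b-\eta r\,p(A).$$
Choose $c>0$ and $R\ge1$ with $cR^2\ge6$, such that $|A|\ge R$ implies $|p(A)|\ge4$ and $|p(A)p'(A)|\ge c|A|$.

Suppose $\eta\ge1$ and $|A|,|b|\ge R$. Then $|r|\ge|p(A)b|/2$, so $|A_+|\ge2|A|$ and $|b_+|\ge2|b|$. The loss therefore diverges once the iterates enter this region. The first step gives $A_1=1$ and $b_1=\eta p(1)$. As $\eta\to\infty$,
$$A_2\sim-\eta^3p(1)^3p'(1),\qquad b_2\sim-\eta^2p(1)^3.$$
So the second iterate lies in the region for all large $\eta$. ∎

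### A.6 Proof of Corollary 5.1

If $\Phi$ has rank $m$, then $F$ is a strongly convex quadratic, and Theorem 4.1 applies.

In the other case, let $\mathcal R$ be the row space of $\Phi$, which contains every gradient of $F$. By (3) and induction, $b$, $w$ and $a$ lie in $\mathcal R$. The matrix $M$ is block diagonal with respect to $\mathcal R\oplus\mathcal R^\perp$, and its second block is constant and invertible. Theorem 4.1 applies on $\mathcal R$, where $F$ is strongly convex.

Without halving, each iterate is a rational function of $\eta$ that equals the initialization at $\eta=0$. So $\det M_k$ is a nonzero rational function of $\eta$, and it has finitely many zeros. If some step is halved, the first such step places $\eta$ in one of these zero sets. Their union is countable. ∎

### A.7 Proof of Proposition 5.2

The vectors $\phi_i^+:=\sigma(\phi_i)$ are nonzero and have disjoint supports. We show by induction that $b$ lies in their span and that
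$$M=(\gamma^{-1}-1)I+\sum_ic_i\,\phi_i^+(\phi_i^+)^T\succ0$$
for some scalars $c_i$.

For such an $M$, the ReLU equation for sample $i$ is the optimality condition for minimizing $\frac\gamma2z^TMz-\phi_i^Tz$ over $z\ge0$. Its unique solution is $z=(\gamma M)^{-1}\phi_i^+$, a positive multiple of $\phi_i^+$. Implicit differentiation involves only the support of $\phi_i^+$. The update therefore splits into one-dimensional copies of (3), one along each $\phi_i^+$, and it preserves the stated form of $M$ and $b$.

Each copy has
$$F(w)=\frac\kappa2(w-w_*)^2,\qquad \kappa=\|\phi_i^+\|^2/\gamma^2,\qquad w_0=0,\qquad |w_*|=\frac{\gamma|y_i|}{\|\phi_i^+\|}\le1.$$
If $w_*=0$, this copy never moves. Otherwise, its scalar $M$ obeys
$$M_+=M\big(1+\tau\rho^2\kappa\,w(w-w_*)\big).$$
The factor equals $1$ at the first step. At every later step, (5) gives
$$\tau\le\tau_1=\frac{\tau_0}{1+\tau_0^2\kappa^2w_*^2}\le\frac1{2\kappa|w_*|}.$$
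The factor is below $1$ only when $w$ lies between $0$ and $w_*$. In that case $\rho^2\le2$ and $|w(w-w_*)|\le w_*^2/4$, so the factor is at least $3/4$. Hence $M$ remains positive definite, and Theorem 4.1(iii) applies to each copy. ∎
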